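# Derivative-based confidence intervals for random features networks with non-Gaussian features: a skewness bias and its correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Bellec (2020) built confidence intervals for regression coefficients from the derivatives of a two-layer random features network. For Gaussian features, they proved validity for all but $\log p$ coordinates. We determine how far this extends to i.i.d. standardized features with a finite fourth moment. Throughout, the sample size $n$, dimension $p$ and width $d$ are proportional, the ridge parameter is fixed and positive, the activation is Lipschitz and the noise is Gaussian.

For Gaussian first-layer weights we prove three results.

1. The intervals remain valid for all but $\log p$ coordinates unless four conditions hold together: the features are skewed; the activation has a nonzero second Hermite coefficient; the network has an intercept or the activation has Gaussian mean zero; and the average regression coefficient is of order $p^{-1/2}$.
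2. When all four hold, these intervals are shifted by the same explicit fraction of the average coefficient, and they undercover. Their limiting coverage tends to zero as the limit of $p/n$ tends to zero.
3. Adding one observable term restores validity in every case.

The original theorem also allows deterministic weights of bounded operator norm. In that generality Gaussianity is necessary: for every non-Gaussian law in our class, we construct an example in which all $p$ intervals undercover.

## 1 Model, contributions and related works

**The network.** Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$, let $W\in\mathbb R^{d\times p}$ have rows $w_k^\top$, and put $A=\sigma(XW^\top)$ entrywise. For a fixed $\lambda>0$, the second layer is
$$(\hat b,\hat\alpha)=\operatorname*{argmin}_{b,\alpha}\ \|y-b\mathbf 1-A\alpha\|^2+s\|\alpha\|^2,\qquad s=nd\lambda/p. \tag{1}$$
We consider two fits. The fit *without intercept* imposes $b=0$ and is the one studied by Shen and Bellec [2020]. The fit *with intercept* leaves $b$ free. The trained network is $\hat f(x)=\hat b+\hat\alpha^\top\sigma(Wx)$. In both fits, the residual $r=y-\hat b\mathbf 1-A\hat\alpha$ and the weights are linear in $y$. Define matrices $P,B$ by $r=Py$ and $\hat\alpha=B^\top y$.

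**Data and asymptotic regime.** The responses follow
$$y_i=\beta_0+x_i^\top\beta+\varepsilon_i, \tag{2}$$
with $p/n\to\psi_p\in(0,\infty)$ and $d/n\to\psi_d\in(0,\infty)$. A non-linear perturbation is added in §2.3.

**The intervals.** Let $t=\operatorname{tr}P$, $L=\|r\|/t$, and
$$\hat\beta_j=\frac1t\Big[\sum_i x_{ij}r_i+\sum_iP_{ii}\,\partial_j\hat f(x_i)+\sum_{i,k}r_iB_{ik}\,\sigma'(x_i^\top w_k)\,w_{kj}\Big]. \tag{3}$$
Without intercept, $t(\hat\beta_j-\beta_j)$ is the statistic $\zeta_L(e_j)$ of Shen and Bellec. For standard Gaussian features, they show that $\hat\beta_j\pm zL$, with $z=\Phi^{-1}(1-\alpha/2)$, has asymptotic coverage $1-\alpha$ for all but $\log p$ coordinates. Their $W$ is independent of the data and is either Gaussian or of bounded operator norm.

Formula (3) comes from Gaussian integration by parts. For linear estimators such as the de-biased Lasso, the analogous formula is known to extend to designs with independent entries. We ask whether it does so for the network.

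### 1.1 Contributions

**The exact range of validity for Gaussian weights.** For i.i.d. features with four moments, we show that for all but $\log p$ coordinates
$$\hat\beta_j\approx\beta_j-\eta\bar\beta+L\cdot N(0,1),\qquad\bar\beta=\frac1p\sum_{l=1}^p\beta_l,$$
with an explicit $\eta\in[0,1)$ (Theorem 2). This yields a necessary and sufficient condition for validity (Corollary 1). For example, ReLU without intercept is valid for every such feature law. Subtracting the constant $1/\sqrt{2\pi}$ from ReLU, or fitting an intercept, can push the coverage of all $p$ intervals arbitrarily close to zero.

**A correction.** In the same setting, adding a multiple of the sample skewness times $\sum_k\hat\alpha_k$ gives valid intervals of unchanged length (Theorem 1). The features need no density and the activation needs no second derivative.

**No extension for deterministic weights.** Take $W=I_p$, $\psi_p<1$ and any non-Gaussian feature law with four moments. Some activation then makes every interval undercover under the global null. The variance can be inflated by any factor below the Fisher information of the law (Theorem 4).

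### 1.2 Related literature

**De-biasing.** Shen and Bellec [2020] rely on the Gaussian central limit theorem of Bellec and Zhang [2023]. Han and Shen [2023] prove universality of the de-biased Lasso over designs with independent entries; their counterexample to universality uses dependent coordinates. Han and Xu [2023] treat de-biased ridge regression, and Liu [2024] studies one-column updates of a generalized de-biased Lasso. These works fit linear predictors. We know of no earlier coverage result for (3) with non-Gaussian features. Our proofs use the leave-one-predictor-out and leave-one-observation-out method of El Karoui [2018].

**Random features.** Mei and Montanari [2022] and Hu and Lu [2023] obtain risk asymptotics for spherical and Gaussian inputs. Leaving out one neuron and using concentration in $W$ follows Louart, Liao and Couillet [2018].

The closest precedent for our mechanism is Benigni and Péché [2022]. For centered analytic activations, they find outlying eigenvalues of $AA^\top$ governed by the second Hermite coefficient and the kurtosis. They assume zero third moments, in which case our bias vanishes, and they do not consider inference. Wen et al. [2025] exhibit a different failure of Gaussian equivalence, under quadratic scaling.

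### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbf 1$ for a vector of ones. The entrywise product of vectors is $a\circ b$, and $a^2=a\circ a$. Constants $c,C>0$ do not depend on $n$. "With high probability" means with probability tending to one. For $Z\sim N(0,1)$, let
$$\mu_0=\mathbb E\sigma(Z),\qquad\mu_1=\mathbb E\sigma'(Z),\qquad\mu_2=\mathbb E[Z\sigma'(Z)]=\mathbb E[(Z^2-1)\sigma(Z)].$$

## 2 Asymptotic normality and coverage for non-Gaussian features

**Assumption 1 (data).** The $x_{ij}$ are i.i.d. from a fixed law $\nu$ with mean 0, variance 1 and a finite fourth moment. The noise $\varepsilon\sim N(0,\theta_\varepsilon^2I_n)$ is independent of $X$, with $\theta_\varepsilon>0$ fixed. The coefficients are deterministic, and $|\beta_0|$ and $\|\beta\|$ are bounded.

**Assumption 2 (network).** The activation $\sigma$ is Lipschitz, and $\sigma'$ is any bounded Borel version of its derivative. The entries of $W$ are i.i.d. $N(0,1/p)$, independent of $(X,\varepsilon)$.

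Put $\kappa=\mathbb Ex_{11}^3$ and $\varsigma=\operatorname{Var}(x_{11}^2)$, so that $\kappa^2\le\varsigma$. Our results concern the coordinates in
$$J_p=\{j:\beta_j^2\le\|\beta\|^2/\log p\},\qquad|J_p|\ge p-\log p.$$

### 2.1 Corrected confidence intervals

**Definition 1.** With $\hat\kappa=(np)^{-1}\sum_{i,j}x_{ij}^3$, let
$$\hat\beta_j^{\rm c}=\hat\beta_j+\frac{\hat\kappa\,\mu_2}{2p}\,\mathbf 1^\top\hat\alpha. \tag{4}$$

**Theorem 1.** *Under model (2) and Assumptions 1 and 2, for either fit,*
$$\max_{j\in J_p}\ \sup_{u\in\mathbb R}\Big|\mathbb P\Big(\frac{\hat\beta_j^{\rm c}-\beta_j}{L}\le u\Big)-\Phi(u)\Big|\to0.$$

Thus $\hat\beta_j^{\rm c}\pm zL$ has asymptotic coverage $1-\alpha$, uniformly over $J_p$.

### 2.2 Bias and coverage of the uncorrected intervals

**Definition 2.** The network is *centered* if it has an intercept or if $\mu_0=0$. Let
$$\chi=\frac{t\,(t+d-n)_+}{nd\lambda},\qquad\chi_1=\chi\mu_1^2,\qquad\chi_2=\chi\mu_2^2/4.$$
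Set $\eta=0$ if the network is not centered. Otherwise set
$$\eta=\frac{\chi_2\kappa^2}{1+\chi_1+\chi_2\varsigma+\chi_1\chi_2(\varsigma-\kappa^2)}. \tag{5}$$

Let $\mathcal C_j=\mathbb P(|\hat\beta_j-\beta_j|\le zL)$ be the coverage of the uncorrected interval, and let $\Psi(u)=\Phi(u+z)-\Phi(u-z)$.

**Theorem 2.** *Under model (2) and Assumptions 1 and 2, for either fit,*
$$\frac{\kappa\mu_2}{2p}\,\mathbf 1^\top\hat\alpha=\eta\bar\beta+o_P(n^{-1/2}) \tag{6}$$
*and*
$$\max_{j\in J_p}\big|\mathcal C_j-\mathbb E\,\Psi(\eta\bar\beta/L)\big|\to0. \tag{7}$$

The sequence $\sqrt p\,\bar\beta$ is bounded, so the next hypothesis always holds along subsequences.

**Corollary 1.** *In the setting of Theorem 2, suppose that $\sqrt p\,\bar\beta\to\bar\theta$.*

*(i) If the network is not centered, or if $\kappa\mu_2\bar\theta=0$, then $\max_{j\in J_p}|\mathcal C_j-(1-\alpha)|\to0$.*

*(ii) Otherwise, $\limsup_n\max_{j\in J_p}\mathcal C_j<1-\alpha$.*

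*(iii) The limit superior in (ii) tends to $0$ as $\psi_p\to0$, with all other parameters and bounds held fixed.*

For $\beta=\mathbf 1/\sqrt p$ we have $\bar\theta=1$ and $J_p=\{1,\dots,p\}$, so the failure affects every coordinate.

### 2.3 Model with a non-linear perturbation

**Assumption 3.** $G$ is a centered, jointly measurable random function on $\mathbb R^p$, independent of $(X,W,\varepsilon)$, with $\mathbb E[G(x)G(\tilde x)]=\Sigma_p(x^\top\tilde x/p)$. For some $\delta,C>0$ and $\epsilon_p\to0$:

- $|\Sigma_p'(u)|\le C$ for $|u-1|\le\delta$;
- $|\Sigma_p'(u)|\le C|u|+\epsilon_p$ for $|u|\le\delta$;
- $\mathbb EG(x)^4\le C$ whenever $|\,\|x\|^2/p-1|\le\delta$.

The two derivative bounds follow from Assumption 4 of Shen and Bellec. The fourth-moment bound is additional. An example is $G(x)=x^\top Mx/p$, where $M$ has i.i.d. standard normal entries.

**Theorem 3.** *Under Assumptions 1–3, Theorems 1 and 2 and Corollary 1 hold for $y_i=\beta_0+x_i^\top\beta+G(x_i)+\varepsilon_i$.*

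### 2.4 Deterministic first-layer weights

Define
$$\mathcal I(\nu)=\sup\big\{(\mathbb E\sigma'(x_{11}))^2:\ \sigma\in C^1\text{ Lipschitz},\ \mathbb E\sigma(x_{11})=0,\ \mathbb E\sigma(x_{11})^2=1\big\}.$$
This is a variational form of the Fisher information. It is infinite unless $\nu$ has an absolutely continuous density [Huber, 1964].

**Theorem 4.** *Let Assumption 1 hold with $\nu\neq N(0,1)$. Then $\mathcal I(\nu)>1$. Take $d=p$, $\psi_p<1$, $W=I_p$, $\beta_0=0$, $\beta=0$, any $\lambda>0$, and the fit without intercept. For every $V\in(1,\mathcal I(\nu))$ there is a Lipschitz $\sigma\in C^1$ such that*
$$\limsup_n\ \max_{1\le j\le p}\mathcal C_j\le2\Phi(z/\sqrt V)-1<1-\alpha.$$

So among the laws in Assumption 1, only the Gaussian satisfies the theorem of Shen and Bellec in its full generality. For discrete, uniform or exponential features, the coverage in Theorem 4 can be made arbitrarily small.

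## 3 Examples and some observations

**Where the bias comes from.** This paragraph is informal. The average of the neurons at $x$ is about $\mu_0+\frac{\mu_2}{2}(\|x\|^2/p-1)$. By shifting all output weights together, the network can use $\|x\|^2$ as a predictor. If $\mu_0\ne0$ and there is no intercept, this shift also adds a large constant, so the fit avoids it.

With skewed features, $\|x\|^2$ is correlated with $\sum_jx_j$. A centered network therefore explains part of the linear signal through $\|x\|^2$, and that part leaves the residuals. The gradient of $\|x\|^2$ averages to zero, so the derivative term in (3) does not put it back.

**Size of the bias.** The table evaluates (5) for standardized features at $\chi=10$. This is the value that $\chi$ approaches when $\lambda=0.1$ and $\psi_p\to0$.

| Network | Symmetric law | Exponential | Bernoulli(0.1) |
|---|---|---|---|
| ReLU, no intercept | 0 | 0 | 0 |
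| ReLU $-\,1/\sqrt{2\pi}$, no intercept | 0 | 0.15 | 0.45 |
| ReLU with intercept | 0 | 0.15 | 0.45 |
| Absolute value with intercept | 0 | 0.46 | 0.92 |
| tanh, either fit | 0 | 0 | 0 |

**Conclusion.** With Gaussian weights and i.i.d. features having four moments, the only obstruction to validity on $J_p$ is one scalar bias, and (4) removes it. With arbitrary weights of bounded norm, the original theorem extends to no other such law. We do not treat dependent features, infinite fourth moments or a vanishing penalty.

## Appendix A. Outline of the proofs and further notation

Proposition 4 expands $\hat\beta_j$ by leaving out feature $j$. Its main input is Proposition 2, an operator-norm expansion of $\sigma'(XW^\top)$ that holds even when $\sigma'$ is discontinuous. Proposition 7 then computes $\mathbf 1^\top\hat\alpha$ by applying one leave-one-out identity twice, first to observations and then to neurons.

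**Conventions.** All propositions concern model (2) under Assumptions 1 and 2, for the fit without intercept. They allow $\theta_\varepsilon=0$, except for the lower bound on $\|r\|$. For this fit, $P=(I+AA^\top/s)^{-1}$, $B=PA/s$ and $s\hat\alpha=A^\top r$. Hence
$$\|P\|_{\rm op}\le1,\qquad\|B\|_{\rm op}\le\frac1{2\sqrt s},\qquad\|r\|=O_P(\sqrt n),\qquad\|\hat\alpha\|=O_P(1).$$
We use the standard net bound for a random $n\times d$ matrix $M$:
$$\mathbb Ee^{a^\top Mb}\le e^{K^2\|a\|^2\|b\|^2}\ \text{ for all }a,b\quad\Longrightarrow\quad\mathbb E\|M\|_{\rm op}^2\le CK^2(n+d). \tag{8}$$

**Rows.** Let $x,\tilde x$ be fresh independent copies of a row. We write $\mathbb E_x$ for integration over $x$ only. Put
$$\rho(x)=\frac{\|x\|}{\sqrt p},\qquad q_1(x)=\frac{\mathbf 1^\top x}{\sqrt p},\qquad q_2(x)=\frac{\|x\|^2-p}{\sqrt p},\qquad T=\frac{x^\top\tilde x}{\sqrt p}.$$
We abbreviate $\rho=\rho(x)$ and $\tilde\rho=\rho(\tilde x)$. The covariance matrix of $(q_1,q_2)$ is $\Omega=\begin{pmatrix}1&\kappa\\\kappa&\varsigma\end{pmatrix}$.

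The variables $q_1^2$, $q_2^2$ and $T^4$ converge in law, and their means converge to the means of the limits. They are therefore uniformly integrable. Since $\sqrt p\,|\rho-1|\le|q_2|$, union bounds give
$$\max_i|\rho(x_i)-1|=o_P(1),\qquad\max_{i\ne l}|x_i^\top x_l|/p=o_P(1). \tag{9}$$

For $\rho>0$, let $\mu_0(\rho)=\mathbb E\sigma(\rho Z)$, $\mu_1(\rho)=\mathbb E\sigma'(\rho Z)$ and $\mu_2(\rho)=\rho^{-1}\mathbb E[Z\sigma'(\rho Z)]$. These functions are continuous and equal $\mu_0,\mu_1,\mu_2$ at $\rho=1$. The derivative of $\mu_0(\rho)$ is $\rho\mu_2(\rho)$, which is bounded. Uniform integrability of $q_2^2$ then gives
$$\sqrt p\,\big(\mu_0(\rho(x))-\mu_0\big)-\tfrac{\mu_2}2q_2(x)\to0\quad\text{in }L^2. \tag{10}$$
Since $\sigma'$ is bounded, continuity of translation in $L^2$ gives
$$\varpi(\delta):=\sup_{1/2\le\rho\le2,\ |h|\le\delta}\mathbb E\big(\sigma'(\rho Z+h)-\sigma'(\rho Z)\big)^2\to0\quad\text{as }\delta\to0. \tag{11}$$

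**Leaving out one feature.** To obtain uniformity over $J_p$, fix an arbitrary sequence $j=j_n\in J_p$. Let $\xi=Xe_j$ and $\omega=We_j$. A superscript $0$ marks a quantity recomputed after setting $\xi=0$ in both $X$ and $y$. Let $\mathcal F$ be generated by all the underlying variables other than $\xi$ and $\omega$. Then $A^0,P^0,B^0,r^0,\hat\alpha^0$ are $\mathcal F$-measurable. We have
$$\|\xi\|+\|\xi^2\|=O_P(\sqrt n),\qquad\|\xi\|_\infty=O_P(n^{1/4}),$$
$$\|\omega\|=O_P(1),\qquad\|\omega^2\|=O_P(n^{-1/2}),\qquad\|\omega\|_\infty=O_P\big(\sqrt{(\log n)/n}\big).$$
Also, $\operatorname{Var}(\xi^\top M\xi)\le C\|M\|_F^2$ for deterministic $M$.

For $\tau\in[0,1]$, define
$$S^\tau=\sigma'(X^0W^\top+\tau\xi\omega^\top),\qquad N^\tau=S^\tau-S^0-\tau\mu_2\,\xi\omega^\top.$$
Put $S=\int_0^1S^\tau d\tau$ and $N=\int_0^1N^\tau d\tau$. Then
$$\Delta:=A-A^0=\operatorname{diag}(\xi)\,S\operatorname{diag}(\omega),\qquad S=S^0+\tfrac{\mu_2}2\xi\omega^\top+N,\qquad S^1=S^0+\mu_2\xi\omega^\top+N^1. \tag{12}$$

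## Appendix B. Supporting propositions

**Proposition 1 (a priori bounds).**

(i) $\mathbb E\|X\|_{\rm op}^2+\mathbb E\|A-\mu_0\mathbf 1\mathbf 1^\top\|_{\rm op}^2=O(n)$.

(ii) With high probability, $t$, $t+d-n$ and $\|r\|^2$ are at least $cn$, and $n-t\le C_\sigma p/\lambda$. Here $C_\sigma$ depends only on $\sigma$.

(iii) $\mu_0\mathbf 1^\top\hat\alpha=O_P(1)$.

(iv) $\|r\|_\infty=o_P(\sqrt n)$.

**Proposition 2 (the derivative matrix).** $\|N\|_{\rm op}+\|N^1\|_{\rm op}=o_P(\sqrt n)$.

**Proposition 3 (stability).** We have $\|P-P^0\|_F=O_P(1)$, $\|B-B^0\|_F=O_P(n^{-1/2})$ and
$$\|r-r^0\|+\sqrt n\,\|\hat\alpha-\hat\alpha^0\|=O_P\big(\sqrt{n/\log n}\big).$$

**Proposition 4 (expansion of the estimator).**
$$t(\hat\beta_j-\beta_j)=\xi^\top r^0-t\,\frac{\kappa\mu_2}{2p}\,\mathbf 1^\top\hat\alpha+o_P(\sqrt n).$$

**Proposition 5 (a leave-one-out identity).** Let $n'\to\infty$ with $s\ge cn'$. For each $n'$, let $(\phi_i,u_i,\varrho_i)_{i\le n'}$ be i.i.d. copies of $(\phi,u,\varrho)$, where $\phi$ is a vector and $u,\varrho$ are scalars. Assume that:

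- $\|\mathbb E\phi\phi^\top\|_{\rm op}+\mathbb Eu^2=O(1)$;
- $\varrho^2$ is uniformly integrable;
- $\operatorname{Var}(\phi^\top Q\phi)=o(n'^2)$ uniformly over symmetric $Q$ with $\|Q\|_{\rm op}\le1$.

Let $F$ have rows $\phi_i^\top$, and put $\mathbf u=(u_i)_i$, $\Pi=(I+FF^\top/s)^{-1}$ and $\hat\vartheta=(F^\top F+sI)^{-1}F^\top\mathbf u$. Then
$$\mathbb E\Big|\sum_i\varrho_i(\Pi\mathbf u)_i-\operatorname{tr}(\Pi)\big(\mathbb E[\varrho u]-\mathbb E[\varrho\phi]^\top\hat\vartheta\big)\Big|=o(n').$$

We apply this conditionally, with $O_P$ and $o_P$ in the hypotheses. The error is then $o_P(n')$, as one sees by restricting to events of probability close to one on which deterministic bounds hold.

**Proposition 6 (a fresh feature vector).** Suppose that $\mu_0=0$, and let $\phi=\sigma(Wx)$.

(i) $\|\mathbb E_x\phi\phi^\top\|_{\rm op}=O_P(1)$ and $\sup_Q\operatorname{Var}_x(\phi^\top Q\phi)=o_P(n^2)$, with $Q$ as in Proposition 5.

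(ii) For $m=1,2$,
$$\Big\|\mathbb E_x[q_m\phi]-\Omega_{m1}\frac{\mu_1}{\sqrt p}W\mathbf 1-\Omega_{m2}\frac{\mu_2}{2\sqrt p}\mathbf 1\Big\|=o_P(1).$$

**Proposition 7 (the sum of the output weights).** Equation (6) holds for the fit without intercept.

## Appendix C. Proofs

### C.1 Proofs of Theorems 1 and 2 and Corollary 1

**The fit without intercept.** By Propositions 1 and 3, $\|r\|/\|r^0\|\to1$ and $\|r^0\|_\infty/\|r^0\|\to0$ in probability. The Berry–Esseen theorem gives
$$\sup_u\Big|\mathbb P\Big(\frac{\xi^\top r^0}{\|r^0\|}\le u\,\Big|\,\mathcal F\Big)-\Phi(u)\Big|\le C\frac{\|r^0\|_\infty}{\|r^0\|}=o_P(1). \tag{13}$$
Moreover, $\hat\kappa-\kappa=o_P(1)$ and $\mathbf 1^\top\hat\alpha/p=O_P(n^{-1/2})$. Theorem 1 now follows from Proposition 4.

Equation (6) is Proposition 7. Proposition 3 gives $t-t^0=O_P(\sqrt n)$, and hence $\eta\bar\beta/L-\eta^0\bar\beta/L^0=o_P(1)$. Therefore
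$$\frac{\hat\beta_j-\beta_j}L=\frac{\xi^\top r^0}{\|r^0\|}-\frac{\eta^0\bar\beta}{L^0}+o_P(1).$$
The second term is $\mathcal F$-measurable, so (13) implies (7).

**The fit with intercept.** Adding a constant to $\sigma$ changes none of the statistics, so assume that $\mu_0=0$. Keep $P,B,t$ for the fit without intercept, and mark the fit with intercept by a tilde.

Minimizing (1) over $\alpha$ leaves $(y-b\mathbf 1)^\top P(y-b\mathbf 1)$. With $\pi=P\mathbf 1/\mathbf 1^\top P\mathbf 1$, this gives
$$\hat b=\pi^\top y,\qquad\tilde r=P(y-\hat b\mathbf 1),\qquad\tilde\alpha=B^\top(y-\hat b\mathbf 1).$$
Since $\mathbf 1^\top P\mathbf 1\ge n/(1+\|A\|_{\rm op}^2/s)$, Proposition 1(i) yields $\|\pi\|=O_P(n^{-1/2})$ and $\hat b=O_P(1)$. Proposition 3 then gives $\hat b-\hat b^0=o_P(1)$.

The matrix $P-\tilde P=P\mathbf 1\pi^\top$ is positive semidefinite with trace at most 1. Also $\|B-\tilde B\|_F=\|\pi\|\|B^\top\mathbf 1\|=O_P(n^{-1/2})$ and $|\partial_j\hat f|\le C\|\omega\|\|\tilde\alpha\|$. So replacing the explicit factors $\tilde P_{ii},\tilde B_{ik}$ in the bracket in (3) by $P_{ii},B_{ik}$ changes that bracket by $O_P(1)$.

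After this replacement, the bracket is that of the fit without intercept applied to the response $y-\hat b\mathbf 1$, and it is linear in the response. Apply Propositions 1(iv), 3, 4 and 7 to the responses $y$ and $\mathbf 1$, and subtract $\hat b$ times the second set of conclusions from the first. The response $\mathbf 1$ corresponds to $\beta_0=1$, $\beta=0$ and $\theta_\varepsilon=0$.

Because $\xi^\top P^0\mathbf 1=O_P(\sqrt n)$, we may replace $\hat b$ by $\hat b^0$ in the leading term. Thus all four conclusions hold for the fit with intercept. Finally, $\tilde t\ge t-1$, and the proof of $\|r\|^2\ge cn$ in §C.2 applies to $\tilde P$. The argument of the first part therefore applies again.

**Corollary 1.** The function $\Psi$ is even and strictly decreasing on $[0,\infty)$, with $\Psi(0)=1-\alpha$ and $\Psi(\infty)=0$. Both $\sqrt nL$ and its inverse are $O_P(1)$. In case (i), $\eta\bar\beta/L=o_P(1)$. In case (ii), $\chi\in[c,1/\lambda]$ with high probability, so $\eta$ is bounded below. Both claims follow from (7).

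For (iii), take $\psi_p$ small. By Proposition 1(ii), $t\ge n/2$ and $\chi\in[1/(4\lambda),1/\lambda]$ with high probability. Then $\eta\ge\eta_*>0$ for some $\eta_*$ independent of $\psi_p$, and
$$\frac{|\eta\bar\beta|}{L}\ge\frac{\eta_*(|\bar\theta|+o(1))}{2\sqrt{\psi_p}}\cdot\frac{\sqrt n}{\|y\|}.$$
Since $\|y\|/\sqrt n$ is bounded in probability uniformly in $\psi_p$, the claim follows from (7). ∎

### C.2 Proof of Proposition 1

(i) The inequality of Latała [2005] gives $\mathbb E\|X\|_{\rm op}\le C(\sqrt n+\sqrt p+(np\,\mathbb Ex_{11}^4)^{1/4})$. Let $X'$ be an independent copy of $X$. Testing against the top singular vectors in the Efron–Stein inequality gives
$$\operatorname{Var}\|X\|_{\rm op}\le\mathbb E\max_{i,l}(x_{il}-x'_{il})^2=O(n).$$
Given $X$, Gaussian concentration shows that $A-\mathbb E[A|X]$ satisfies (8) with $K=C\|X\|_{\rm op}/\sqrt p$. Finally,
$$\|\mathbb E[A|X]-\mu_0\mathbf 1\mathbf 1^\top\|_{\rm op}^2=d\sum_i\big(\mu_0(\rho(x_i))-\mu_0\big)^2$$
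has mean $O(n)$ by (10).

(ii) Since $\|XW^\top\|_F^2/(nd)\to1$ in probability, $\|A\|_F^2\le C_\sigma nd$ with high probability. Hence $n-t\le\|A\|_F^2/s\le C_\sigma p/\lambda$. Jensen's inequality gives
$$t\ge\frac n{1+\|A\|_F^2/(ns)},\qquad t+d-n=\operatorname{tr}(I+A^\top A/s)^{-1}\ge\frac d{1+\|A\|_F^2/(ds)}.$$
Conditionally on everything but $\varepsilon$, Anderson's inequality shows that $\|r\|$ is stochastically larger than $\|P\varepsilon\|$. The variable $\|P\varepsilon\|^2$ has conditional mean at least $\theta_\varepsilon^2t^2/n$ and conditional variance at most $2\theta_\varepsilon^4n$.

(iii) We have
$$\sqrt n\,|\mu_0\mathbf 1^\top\hat\alpha|\le\|A\hat\alpha\|+\|A-\mu_0\mathbf 1\mathbf 1^\top\|_{\rm op}\|\hat\alpha\|,$$
with $\|A\hat\alpha\|\le\|y\|$ and $\|\hat\alpha\|\le\|y\|/(2\sqrt s)$.

(iv) Let $\hat\alpha^{(i)}$ be the fit without observation $i$, with the same $s$. The bounds in (iii) show that $\max_i\|\hat\alpha^{(i)}\|$ and $\max_i|\mu_0\mathbf 1^\top\hat\alpha^{(i)}|$ are $O_P(1)$. We have $r_i=P_{ii}(y_i-\sigma(Wx_i)^\top\hat\alpha^{(i)})$. Also $\|y\|_\infty=O_P(n^{1/4})$, because $\mathbb Ey_i^4=O(1)$.

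Put $a(x)=(\sigma(Wx)-\mu_0\mathbf 1)\,1\{1/2\le\rho(x)\le2\}$. By (9), it remains to show that $\max_i|a(x_i)^\top\hat\alpha^{(i)}|=o_P(\sqrt n)$. For every unit vector $v$,
$$\mathbb E_x(v^\top a(x))^6=\langle v^{\otimes6},\mathbb E_xa(x)^{\otimes6}\rangle\le M^{1/2},\qquad M:=\mathbb E_{x,\tilde x}\big(a(x)^\top a(\tilde x)\big)^6.$$

Fix $x,\tilde x$ with $\rho,\tilde\rho\in[1/2,2]$. Then $a(x)^\top a(\tilde x)$ is a sum of $d$ i.i.d. terms with bounded sixth moments. By the Hermite expansion, each term has mean at most $C|\rho-1||\tilde\rho-1|+C|T|/\sqrt p$ in absolute value. Rosenthal's inequality gives
$$\mathbb EM\le Cd^3+Cd^6\Big\{\big(\mathbb E[|\rho-1|^6;\rho\le2]\big)^2+p^{-3}\mathbb E[T^6;|T|\le4\sqrt p]\Big\}=o(n^4).$$
The last step uses uniform integrability of $q_2^2$ and $T^4$. Given $W$, $\hat\alpha^{(i)}$ is independent of $x_i$. Hence $\mathbb E\sum_i(a(x_i)^\top\hat\alpha^{(i)}/\|\hat\alpha^{(i)}\|)^6=o(n^3)$, with the convention $0/0=0$. This proves the claim. ∎

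### C.3 Proof of Proposition 2

We use the following form of the Brascamp–Lieb inequality [Chen, Dafnis and Paouris, 2015, Theorem 1(i)]. If a centered Gaussian vector $(Z_i)$ has covariance $\Sigma\preceq c\operatorname{diag}(\Sigma)$, then for nonnegative measurable $f_i$,
$$\mathbb E\prod_if_i(Z_i)\le\prod_i\big(\mathbb Ef_i(Z_i)^c\big)^{1/c}.$$

Condition on $(X,\omega)$. Let $\rho_i^0=\rho(x_i^0)$ and $\delta_n=\|\xi\|_\infty\|\omega\|_\infty=o_P(1)$. By (9), $\max_i|\rho_i^0-1|=o_P(1)$, so we may assume that all $\rho_i^0\in[1/2,2]$. The columns of $X^0W^\top$ are independent Gaussian vectors. Each satisfies the hypothesis above with $c_n=4\|X\|_{\rm op}^2/p=O_P(1)$.

Let $Y$ be $S^\tau-S^0$ minus its conditional mean. Its entries are bounded by $C$ and have variance at most $\varpi(\delta_n)$. For any $a_0>0$,
$$\mathbb Ee^{aY_{ik}}\le e^{Ca^2/a_0}\quad(|a|\ge a_0),\qquad\mathbb Ee^{aY_{ik}}\le1+a^2\varpi(\delta_n)e^{Ca_0}\quad(|a|\le a_0).$$
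Letting $a_0$ grow slowly gives $\mathbb Ee^{aY_{ik}}\le e^{K_n^2a^2}$ for all real $a$, with $K_n=o_P(1)$ independent of $i,k,\tau$. The Brascamp–Lieb inequality and independence of the columns show that $Y$ satisfies (8) with $K^2=c_nK_n^2=o_P(1)$.

For $\rho\ge1/2$, the function $h\mapsto\mathbb E\sigma'(\rho Z+h)$ has derivative $\mu_2(\rho)$ at 0 and second derivative bounded by $C$. Therefore
$$\|\mathbb E[N^\tau|X,\omega]\|_F\le\max_i|\mu_2(\rho_i^0)-\mu_2|\,\|\xi\|\|\omega\|+C\|\xi^2\|\|\omega^2\|=o_P(\sqrt n).$$
Thus $\sup_\tau\mathbb E[\|N^\tau\|_{\rm op}|X,\omega]=o_P(\sqrt n)$. Take $\tau=1$ for $N^1$, and integrate over $\tau$ for $N$. ∎

### C.4 Proof of Proposition 3

We have $\|\Delta\|_F\le C\|\xi\|\|\omega\|=O_P(\sqrt n)$. The resolvent identity gives
$$P-P^0=-B\Delta^\top P^0-P\Delta B^{0\top},\qquad B-B^0=s^{-1}P\Delta(I-B^{0\top}A^0)-B\Delta^\top B^0.$$
Since $0\preceq B^{0\top}A^0\preceq I$, the first two claims follow.

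Write $\delta r=r-r^0$ and $\delta\alpha=\hat\alpha-\hat\alpha^0$. The optimality conditions give
$$\delta r+A\,\delta\alpha=\beta_j\xi-\Delta\hat\alpha^0,\qquad s\,\delta\alpha-A^\top\delta r=\Delta^\top r^0.$$
Take inner products with $\delta r$ and $\delta\alpha$ respectively, add, and apply Cauchy–Schwarz:
$$\|\delta r\|^2+s\|\delta\alpha\|^2\le\|\beta_j\xi-\Delta\hat\alpha^0\|^2+\|\Delta^\top r^0\|^2/s.$$
Second moments given $\mathcal F$ show that
$$\|\omega\circ\hat\alpha^0\|=O_P(n^{-1/2}),\quad\|S^0(\omega\circ\hat\alpha^0)\|=O_P(1),\quad\|\xi\circ r^0\|=O_P(\sqrt n),\quad\|S^{0\top}(\xi\circ r^0)\|=O_P(n). \tag{14}$$
By Proposition 2, $\|S-S^0\|_{\rm op}=O_P(\sqrt n)$, so (14) also holds with $S$ in place of $S^0$. Then (12) gives $\|\Delta\hat\alpha^0\|=O_P(n^{1/4})$ and $\|\Delta^\top r^0\|=O_P(\sqrt{n\log n})$. Since $|\beta_j|\le C/\sqrt{\log p}$, the last claim follows. ∎

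### C.5 Proof of Proposition 4

Define
$$h=(P_{ii})_i,\qquad g=\xi\circ(P^0\xi),\qquad v=\omega\circ\hat\alpha,\qquad u=B^{0\top}\xi.$$
We have $\mathbb E[g|\mathcal F]=h^0$ and $\mathbb Eg_i^2\le\mathbb Ex_{11}^4$, so $\|g\|=O_P(\sqrt n)$. Write $v=\omega\circ\hat\alpha^0+\omega\circ\delta\alpha$. The second part satisfies $\|\omega\circ\delta\alpha\|\le\|\omega\|_\infty\|\delta\alpha\|$ and $\|S^0(\omega\circ\delta\alpha)\|\le C\sqrt n\|\omega\|\|\delta\alpha\|$. Hence (14) and Proposition 3 give
$$\|v\|=O_P(n^{-1/2}),\qquad\|S^0v\|=o_P(\sqrt n). \tag{15}$$

The optimality conditions can also be written as $\delta r+A^0\delta\alpha=\beta_j\xi-\Delta\hat\alpha$ and $s\,\delta\alpha=A^{0\top}\delta r+\Delta^\top r$. Eliminating $\delta\alpha$ gives
$$\delta r=P^0(\beta_j\xi-\Delta\hat\alpha)-B^0\Delta^\top r.$$
Hence $\xi^\top\delta r=\beta_j\mathbf 1^\top g-g^\top Sv-r^\top\Delta u$. Also $\partial_j\hat f(x_i)=(S^1v)_i$. Substituting into (3) and using (12), we obtain the exact identity
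$$t(\hat\beta_j-\beta_j)-\xi^\top r^0=R_1+R_2+R_3-R_4+R_5,$$
where
$$R_1=\mu_2(\omega^\top v)\,\xi^\top(h-g/2),\qquad R_2=(g-h)^\top(\beta_j\mathbf 1-S^0v),\qquad R_3=(h^\top N^1-g^\top N)v,$$
$$R_4=r^\top\Delta u,\qquad R_5=\langle B,\operatorname{diag}(r)S^1\operatorname{diag}(\omega)\rangle_F.$$
We show that $R_1$ is the bias and that the other four terms are $o_P(\sqrt n)$.

**The term $R_1$.** Since $\|h-h^0\|=O_P(1)$, we have $\xi^\top h=O_P(\sqrt n)$ and $t-t^0=O_P(\sqrt n)$. Next,
$$\xi^\top g=\sum_iP^0_{ii}\xi_i^3+\sum_{i\ne l}P^0_{il}(\xi_i^2-1)\xi_l+\sum_{i\ne l}P^0_{il}\xi_l=\kappa t+o_P(n).$$
Indeed, the first sum obeys the law of large numbers with bounded weights, and the other two have second moments $O(n)$. Moreover,
$$\omega^\top v-\frac{\mathbf 1^\top\hat\alpha}p=(\omega^2-\mathbf 1/p)^\top(\hat\alpha^0+\delta\alpha)=O_P(n^{-1})+o_P(n^{-1/2}).$$
As $\mathbf 1^\top\hat\alpha/p=O_P(n^{-1/2})$, we conclude that $R_1=-t\frac{\kappa\mu_2}{2p}\mathbf 1^\top\hat\alpha+o_P(\sqrt n)$.

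**The term $R_2$.** By (15) and $\beta_j\to0$, replacing $h$ by $h^0$ costs $o_P(\sqrt n)$. If $a$ is $\mathcal F$-measurable with bounded entries, then $a^\top(g-h^0)$ is the centered version of $\xi^\top\operatorname{diag}(a)P^0\xi$. Its conditional variance is at most $Cn$. Taking $a=\mathbf 1$ handles the part containing $\beta_j$.

The same bound shows that $Q=S^{0\top}(g-h^0)$ satisfies $\mathbb E[Q_k^2|\mathcal F]\le Cn$. The pair $(Q,\hat\alpha^0)$ is independent of $\omega$. Therefore
$$Q^\top v=\sum_k\omega_kQ_k\hat\alpha_k^0+(\omega\circ Q)^\top\delta\alpha=O_P(1)+O_P(\sqrt n)\,o_P(1).$$

**The term $R_3$.** This is $o_P(\sqrt n)$ by Proposition 2 and (15).

**The term $R_4$.** The $i$th row $\Delta_i$ depends on $\xi$ only through $\xi_i$, and $\|\Delta_i\|\le C|\xi_i|\|\omega\|$. Since $\Delta_i^\top u=\xi^\top B^0\Delta_i$,
$$\mathbb E\|\Delta u\|^2\le\sum_i\mathbb E\big[(1+\xi_i^2)\|B^0\Delta_i\|^2\big]=O(1).$$
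So $R_4=(\xi\circ r^0)^\top S(\omega\circ u)+o_P(\sqrt n)$. Split $S$ into the three parts in (12).

- The part $N$ contributes $o_P(\sqrt n)$. This is because $u$ is independent of $\omega$ and $\|u\|=O_P(1)$, so that $\|\omega\circ u\|=O_P(n^{-1/2})$.
- The rank-one part contributes $\frac{\mu_2}2\big((\xi^2)^\top r^0\big)\big(\xi^\top B^0\omega^2\big)=O_P(n)\,O_P(n^{-1})$.
- The part $S^0$ contributes $\xi^\top M\xi$, where $M=\operatorname{diag}(r^0)S^0\operatorname{diag}(\omega)B^{0\top}$ is independent of $\xi$.

For the last part, $\|M\|_F\le C\|r^0\|\|\omega\|\|B^0\|_{\rm op}=O_P(1)$. Also
$$\operatorname{tr}M=\sum_k\omega_k\sum_ir_i^0S^0_{ik}B^0_{ik}$$
is centered given $\mathcal F$, with variance at most $C\|r^0\|^2\|B^0\|_F^2/p=O_P(1)$. Hence $\operatorname{tr}M$ and $\xi^\top M\xi$ are both $O_P(1)$.

**The term $R_5$.** We have $\|B\|_F+\|B^0\|_F=O(1)$, and $\|\operatorname{diag}(a)S^1\operatorname{diag}(\omega)\|_F\le C\|a\|\|\omega\|$ for every $a$. By Proposition 3, replacing $(B,r)$ by $(B^0,r^0)$ costs $o_P(\sqrt n)$.

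The matrix $S^1-S^0$ has bounded entries, and its rows have norm at most $|\mu_2|\|\xi\|_\infty\|\omega\|+\|N^1\|_{\rm op}=o_P(\sqrt n)$. Cauchy–Schwarz gives
$$\max_i\sum_k(S^1-S^0)_{ik}^2\,\omega_k^2\le o_P(\sqrt n)\,\|\omega^2\|=o_P(1).$$
So replacing $S^1$ by $S^0$ also costs $o_P(\sqrt n)$. What remains is $\operatorname{tr}M=O_P(1)$. ∎

### C.6 Proof of Proposition 5

We have $\mathbb E\|\hat\vartheta\|^2\le n'\mathbb Eu^2/(4s)=O(1)$. Truncating $\varrho$ at level $K$ therefore changes the expression by at most $Cn'\|\varrho1\{|\varrho|>K\}\|_{L^2}$ in $L^1$. So we may assume that $\varrho$ is bounded.

Let $R=(F^\top F+sI)^{-1}$ and $\Sigma=\mathbb E\phi\phi^\top$. Superscripts in parentheses list deleted observations. With $\tilde e_i=u_i-\phi_i^\top\hat\vartheta^{(i)}$, the Sherman–Morrison formula gives
$$(\Pi\mathbf u)_i=\Pi_{ii}\tilde e_i,\qquad\Pi_{ii}=(1+\phi_i^\top R^{(i)}\phi_i)^{-1},\qquad\hat\vartheta-\hat\vartheta^{(i)}=R\phi_i\tilde e_i.$$
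Here $\mathbb E\tilde e_i^2=O(1)$ and $\|R\phi_i\|\le1/(2\sqrt s)$. Hence $\mathbb E\|\hat\vartheta-\hat\vartheta^{(i)}\|^2=O(1/n')$.

The matrix $R^{(i)}-R$ has rank at most one and norm at most $1/s$. The variance hypothesis thus gives $\Pi_{ii}-(1+\operatorname{tr}\Sigma R)^{-1}\to0$ in $L^2$. By averaging, $\Pi_{ii}-\operatorname{tr}\Pi/n'\to0$ in $L^2$. We may therefore replace $\Pi_{ii}$ by $\operatorname{tr}\Pi/n'$.

Put $\gamma_i=\varrho_i\phi_i-\mathbb E[\varrho\phi]$. These vectors have covariance of bounded operator norm, and $\|\mathbb E[\varrho\phi]\|=O(1)$. Up to an error tending to zero in $L^1$,
$$\frac1{n'}\sum_i\varrho_i\tilde e_i=\mathbb E[\varrho u]-\mathbb E[\varrho\phi]^\top\hat\vartheta-\frac1{n'}\sum_i\gamma_i^\top\hat\vartheta^{(i)}.$$
Each term of the last sum has bounded second moment. Integrating out observation 2 and then observation 1 gives
$$\mathbb E\big[\gamma_1^\top\hat\vartheta^{(1)}\,\gamma_2^\top\hat\vartheta^{(2)}\big]=\mathbb E\big[\gamma_1^\top(\hat\vartheta^{(1)}-\hat\vartheta^{(12)})\,\gamma_2^\top(\hat\vartheta^{(2)}-\hat\vartheta^{(12)})\big]=O(1/n').$$
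So the last average tends to zero in $L^2$. ∎

### C.7 Proof of Proposition 6

(i) Since $\mathbb E_x\phi\phi^\top=\mathbb E[A^\top A|W]/n$, the first claim follows from Proposition 1(i).

Let $D$ have columns $D_l=\sigma(Wx)-\sigma(W(x-x_le_l))$, where $x_l$ is the $l$th coordinate of $x$. Setting $x_l$ to zero changes $\phi^\top Q\phi$ by $2\phi^\top QD_l-D_l^\top QD_l$. The Efron–Stein inequality gives
$$\operatorname{Var}_x(\phi^\top Q\phi)\le8\,\mathbb E_x\big[\|\phi\|^2\|D\|_{\rm op}^2\big]+2\sum_l\mathbb E_x\|D_l\|^4.$$
The last sum is $O_P(n)$, because $\|D_l\|\le C|x_l|\|W\|_{\rm op}$.

Write $D=\operatorname{diag}(\sigma'(Wx))\,W\operatorname{diag}(x)+D'$. The first matrix has operator norm $O_P(n^{1/4})$. With $z_{kl}=w_k^\top x-w_{kl}x_l$,
$$D'_{kl}=w_{kl}x_l\int_0^1\big[\sigma'(z_{kl}+\tau w_{kl}x_l)-\sigma'(z_{kl}+w_{kl}x_l)\big]d\tau.$$
Given $(x,w_{kl})$, the variable $z_{kl}$ is centered Gaussian, with variance tending to 1 in probability. By (11) and dominated convergence, $\mathbb E(D'_{kl})^2=o(1/p)$. Hence $\|D\|_{\rm op}^2=o_P(n)$.

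Thus $\|\phi\|^2\|D\|_{\rm op}^2/n^2\to0$ in probability. This variable is bounded by $C(1+\|W\|_{\rm op})^4(1+\rho^2)^2$. The bound is uniformly integrable, since $\rho^2\to1$ in $L^2$ and $\|W\|_{\rm op}$ is independent of $\rho$ with bounded moments. So the convergence also holds in $L^1$, which proves (i).

(ii) Let $\sigma_*(z)=\sigma(z)-\mu_1z$. The linear part of $\sigma$ gives exactly the term in $W\mathbf 1$, because $\mathbb E[q_mx]=\Omega_{m1}\mathbf 1/\sqrt p$.

Put $\gamma(w)=\mathbb E_x[q_m\sigma_*(w^\top x)]$ for $w\sim N(0,I_p/p)$. By (10), $\sqrt p\,\mathbb E\gamma(w)\to\Omega_{m2}\mu_2/2$. It remains to show that $p\operatorname{Var}\gamma(w)\to0$. By the Gaussian Poincaré inequality, it suffices to prove that
$$\mathbb E_w\big\|\mathbb E_x[q_m\,\sigma_*'(w^\top x)\,x]\big\|^2\to0.$$
Bessel's inequality gives $\|\mathbb E_x[f(x)x]\|^2\le\mathbb E_xf(x)^2$. We may therefore replace $q_m$ by $\bar q=q_m1\{\rho\ge1/2\}$. The quantity to bound becomes
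$$\mathbb E\big[\bar q(x)\bar q(\tilde x)\sqrt p\,T\,k(x,\tilde x)\big],\qquad k(x,\tilde x)=\mathbb E_w[\sigma_*'(w^\top x)\sigma_*'(w^\top\tilde x)].$$
The two Gaussian arguments have correlation $T/(\sqrt p\rho\tilde\rho)$. For $\rho,\tilde\rho\ge1/2$, the Hermite expansion gives
$$k=(\mu_1(\rho)-\mu_1)(\mu_1(\tilde\rho)-\mu_1)+\mu_2(\rho)\mu_2(\tilde\rho)\frac T{\sqrt p}+O\big(\min\{1,T^2/p\}\big).$$
We bound the three contributions in turn.

- The first is at most $\mathbb E[\bar q^2(\mu_1(\rho)-\mu_1)^2]$ by Bessel's inequality. This tends to zero.
- We have $\bar q\,\mu_2(\rho)-\mu_2q_m\to0$ in $L^2$ and $\mathbb ET^4=O(1)$. So the second is $\mu_2^2\|\mathbb E[q_mxx^\top]\|_F^2/p+o(1)$. This tends to zero, because $\mathbb E[q_mxx^\top]=\Omega_{m2}I_p/\sqrt p$.
- By Cauchy–Schwarz, the third is at most $C\|T^2\min\{1,|T|/\sqrt p\}\|_{L^2}$. This tends to zero by uniform integrability of $T^4$. ∎

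### C.8 Proof of Proposition 7

If $\mu_0\ne0$, the claim follows from Proposition 1(iii). Suppose that $\mu_0=0$. Define $\ell,U\in\mathbb R^2$ by
$$\ell_1=\frac{\mu_1}{\sqrt p}\mathbf 1^\top W^\top\hat\alpha,\qquad\ell_2=\frac{\mu_2}{2\sqrt p}\mathbf 1^\top\hat\alpha,\qquad U_m=\frac1t\sum_iq_m(x_i)r_i.$$

**Leaving out observations.** Given $W$, apply Proposition 5 to the triples $(\sigma(Wx_i),y_i,q_m(x_i))$. Proposition 6(i) verifies the hypotheses. Since $\mathbb E[q_m(x_i)y_i]=\Omega_{m1}\sqrt p\,\bar\beta$, Proposition 6(ii) yields
$$U=\Omega(\sqrt p\,\bar\beta\,e_1-\ell)+o_P(1). \tag{16}$$

**Leaving out neurons.** Given $(X,y)$, apply Proposition 5 with $n'=d$, $\phi_k=\sigma(Xw_k)$ and $u_k=\phi_k^\top y/\sqrt n$. Take either $\varrho_k=\mathbf 1^\top w_k$ or $\varrho_k=1$.

We check the hypotheses. By (10), $\|\mathbb E_w\phi\|=O_P(1)$. The Gaussian Poincaré inequality bounds the covariance of $\phi$ by $C\|X\|_{\rm op}^2/p=O_P(1)$ in operator norm. It also bounds $\operatorname{Var}_w(\phi^\top Q\phi)$ by $C\|X\|_{\rm op}^2\mathbb E_w\|\phi\|^2/p=O_P(n)$.

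Here $F=A^\top$, so
$$\Pi\mathbf u=\frac{s\hat\alpha}{\sqrt n},\qquad\hat\vartheta=\frac{y-r}{\sqrt n},\qquad\operatorname{tr}\Pi=t+d-n.$$
The conclusion reads
$$s\sum_k\varrho_k\hat\alpha_k=(t+d-n)\,\mathbb E_w[\varrho\phi]^\top r+o_P(n^{3/2}).$$
For the two choices of $\varrho$, the $i$th entry of $\mathbb E_w[\varrho\phi]$ is $\mu_1(\rho(x_i))q_1(x_i)/\sqrt p$ and $\mu_0(\rho(x_i))$ respectively. By (9) and (10), these vectors are within $o_P(1)$ in norm of $(\mu_1q_1(x_i)/\sqrt p)_i$ and $(\mu_2q_2(x_i)/(2\sqrt p))_i$. Since $sp=nd\lambda$, we obtain
$$\ell=\Lambda U+o_P(1),\qquad\Lambda=\operatorname{diag}(\chi_1,\chi_2). \tag{17}$$

**Solving.** Equations (16) and (17) give
$$\begin{pmatrix}1+\chi_1&\chi_1\kappa\\\chi_2\kappa&1+\chi_2\varsigma\end{pmatrix}\ell=\sqrt p\,\bar\beta\begin{pmatrix}\chi_1\\\chi_2\kappa\end{pmatrix}+o_P(1).$$
The entries of the matrix are bounded. Its determinant $\mathcal D$ is the denominator in (5), so $\mathcal D\ge1$. Cramer's rule gives $\ell_2=\sqrt p\,\bar\beta\,\chi_2\kappa/\mathcal D+o_P(1)$. Multiplying by $\kappa/\sqrt p$ proves (6). ∎

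### C.9 Proof of Theorem 3

Let $\mathcal S=\{x:|\rho(x)^2-1|\le\delta\}$. With high probability, all $x_i$ and $x_i^0$ lie in $\mathcal S$, so we may replace $G$ by $G1_{\mathcal S}$. Then $\mathbb Ey_i^4=O(1)$. Include $G$ in $\mathcal F$, and condition on $(W,G)$ wherever we conditioned on $W$. Only two further steps change.

First, $y-y^0=\beta_j\xi+\Gamma$, where $\Gamma_i=G(x_i)-G(x_i^0)$. Since $x_i^\top x_l^0=x_i^{0\top}x_l^0$, on the event above
$$\mathbb E[\Gamma_i\Gamma_l|X,W]=\Sigma_p\Big(\frac{x_i^\top x_l}p\Big)-\Sigma_p\Big(\frac{x_i^\top x_l-\xi_i\xi_l}p\Big).$$
By (9) and Assumption 3, this is at most $C\xi_i^2/p$ for $i=l$. For $i\ne l$, it is $o_P(1)|\xi_i\xi_l|/p$ uniformly. Hence $\|\Gamma\|=O_P(1)$, which preserves Proposition 3. The expansion in §C.5 gains the term $\xi^\top P^0\Gamma$. This term is conditionally centered, with variance at most
$$C\|g\|^2/p+o_P(1)\|g\|_1^2/p=o_P(n).$$

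Second, equation (16) gains the terms $\mathbb E_x[q_mG1_{\mathcal S}]$. Their second moments are
$$\mathbb E\big[(q_m1_{\mathcal S})(x)\,(q_m1_{\mathcal S})(\tilde x)\,\Sigma_p(T/\sqrt p)\big].$$
By Cauchy–Schwarz, the covariance of $G$ is bounded on $\mathcal S\times\mathcal S$. In particular, $\Sigma_p(0)$ is bounded. Moreover, $\Sigma_p(T/\sqrt p)-\Sigma_p(0)\to0$ in probability and $\mathbb E[q_m1_{\mathcal S}]\to0$. So these second moments tend to zero. ∎

### C.10 Proof of Theorem 4

The identity function shows that $\mathcal I(\nu)\ge1$. If equality held, the identity would maximize $(\mathbb E\sigma')^2/\operatorname{Var}\sigma$. The first variation would then give $\mathbb E\varphi'(x_{11})=\mathbb E[x_{11}\varphi(x_{11})]$ for every compactly supported $\varphi\in C^1$. By Stein's characterization, $\nu$ would be $N(0,1)$. Hence $\mathcal I(\nu)>1$.

Choose an admissible $\sigma$ in the definition of $\mathcal I(\nu)$ such that $\gamma'=\mathbb E\sigma'(x_{11})$ satisfies $\gamma'^2>V$. Put $\gamma=\mathbb E[x_{11}\sigma(x_{11})]$, so that $|\gamma|\le1$. Multiplying $\sigma$ by $M$ has the same effect on $\hat\beta_j$ and $L$ as dividing $\lambda$ by $M^2$. It therefore suffices to prove the claim for this $\sigma$ and all sufficiently small $\lambda$.

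By symmetry, $\mathcal C_j$ does not depend on $j$. The $j$th column of $A$ is $a=\sigma(\xi)$. In this proof, a superscript 0 denotes the fit with that column deleted. That fit is independent of $\xi$, and
$$\hat\alpha_j=\frac{a^\top r^0}{s+a^\top P^0a},\qquad r=r^0-\hat\alpha_jP^0a,\qquad P=P^0-\frac{P^0aa^\top P^0}{s+a^\top P^0a}.$$
Conditional second moments give $\hat\alpha_j=O_P(n^{-1/2})$ and
$$a^\top P^0a=t^0+O_P(\sqrt n),\qquad\xi^\top P^0a=\gamma t^0+O_P(\sqrt n),\qquad\sum_iP_{ii}\sigma'(\xi_i)=\gamma't^0+O_P(\sqrt n).$$
Since $W=I_p$, we have $\partial_j\hat f(x_i)=\hat\alpha_j\sigma'(\xi_i)$. The last sum in (3) is at most $C\|r\|\|B\|_{\rm op}=O_P(1)$ in absolute value. With $\vartheta=t^0/(s+t^0)$, it follows that
$$t\hat\beta_j=\sum_ir_i^0\big[\xi_i+\vartheta(\gamma'-\gamma)\sigma(\xi_i)\big]+O_P(1),\qquad\|r\|=\|r^0\|+O_P(1).$$

Given the other columns and $\varepsilon$, the brackets are i.i.d. and centered, with variance
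$$V(\vartheta)=1+2\vartheta\gamma(\gamma'-\gamma)+\vartheta^2(\gamma'-\gamma)^2.$$
We have $V(1)=1+\gamma'^2-\gamma^2>V$. Also $t^0\ge n-p$ and $s=n\lambda$, so $1-\vartheta\le\lambda/(1-p/n)$. Thus $V(\vartheta)\ge V$ for small $\lambda$ and all large $n$.

Finally, $r^0=P^0\varepsilon$ satisfies $\|r^0\|_\infty=O_P(\sqrt{\log n})$, and $\|r^0\|^2\ge cn$ with high probability. The Berry–Esseen theorem gives
$$\mathcal C_j=\mathbb E\big[2\Phi\big(z/\sqrt{V(\vartheta)}\big)-1\big]+o(1)\le2\Phi(z/\sqrt V)-1+o(1).\qquad∎$$
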